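# One-Grab Sampling Below the RANSAC Exponent for Large, Well-Spread Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**—A structure that holds a fraction $1/C$ of a dataset is represented in a random sample of about $C\log C$ points. Finding it there is more expensive: if $\varepsilon$ points determine a model, both RANSAC and exhaustive search of the sample try about $C^\varepsilon$ hypotheses. We show that a larger sample makes the search polynomially cheaper, however the outliers are arranged. Fix the ambient dimension and a semialgebraic family of $k$-dimensional models. Consider structures whose inliers fit exactly, number at least a suitable power of $C$, and are not concentrated on degenerate subsets. On a real RAM, we compute with high probability a list containing all such structures in time $C^{\varepsilon(k+1)/(k+\varepsilon)+\eta}$, for any $\eta>0$ and independently of the population size. The exponent falls from $2$ to $4/3$ for lines, from $5$ to $5/3$ for conics, and from $7$ to $14/5$ for fundamental matrices. Also rejecting every model with less than half the required support raises it to $(\varepsilon+1)(k+1)/(k+\varepsilon+1)$. For lines with $\theta\le N^{2/5}$ of $N$ planar points, the listing time essentially matches the Szemerédi–Trotter bound and is therefore near-optimal. For hyperplanes, no sampler with cells fixed in advance has a better trade-off between points and hypotheses.

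**Index Terms**—One-grab sampling, RANSAC, multi-structure fitting, probabilistic guarantees, polynomial partitioning, sublinear algorithms

## 1 Introduction

Many problems in computer vision ask for all instances of a geometric model in data that consist mostly of outliers. Some outliers are scattered. Others belong to competing instances and may be highly organized. When the population is large, one would like to work with a single random subset of it.

Jaberi, Pensky, and Foroosh [1] determined how small this subset can be. Suppose that $N$ points contain disjoint structures of size at least $\theta$, and put $C=N/\theta$. Their method, SWIFT, obtains $\varepsilon$ points from every structure in one grab of $O(C(\varepsilon+\log C))$ points. However, the structures must still be located, and the sample has about $C^\varepsilon$ minimal subsets. This is also the number of trials made by RANSAC [2]. Minimizing the sample therefore leaves the exponent of the search unchanged.

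We study the following question:

*Can one grab of uniformly chosen points reveal all large structures with polynomially less work than $C^\varepsilon$, when nothing is assumed about the outliers?*

The answer is yes, provided the structures have enough nondegenerate inliers, as specified in condition (1) below. The way to achieve it is to take more points than SWIFT does. For a fixed family of $k$-dimensional models, and up to arbitrarily small powers of $C$, we prove the following.

(i) A grab of $r$ points can be reduced to $h$ hypotheses that include every such structure, where $r^\varepsilon h^k=C^{\varepsilon(k+1)}$ and $C\le r\le h$. The time is proportional to $h$. SWIFT corresponds to the endpoint $r=C$, $h=C^\varepsilon$.

(ii) At the other endpoint the time exponent is $\varepsilon(k+1)/(k+\varepsilon)$. This is less than $\varepsilon$, and it stays below $k+1$ however many degrees of freedom the model has.

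(iii) For exact fitting, models with fewer than $\theta/2$ inliers can be removed at the price of replacing $\varepsilon$ by $\varepsilon+1$ in this exponent.

(iv) The listing time is optimal for lines with $\theta\le N^{2/5}$. For hyperplanes, the trade-off in (i) cannot be improved by any sampler whose cells are fixed in advance.

Section 2 reviews earlier work. Section 3 presents the method and its guarantees, and Section 4 examines their tightness. Section 5 gives applications, and Section 6 concludes. The main proofs are in the Appendix.

## 2 Related Work

*Uniform Sampling Methods.* A uniform $\varepsilon$-tuple lies in a given structure of size $\theta$ with probability about $C^{-\varepsilon}$. This rate governs RANSAC and its analyses for subspace recovery [3], [4]. The randomized Hough transform [5] and Latent RANSAC [6] save verification time by looking for repeated hypotheses, an idea we use in Proposition 1. They do not raise the probability of a correct tuple.

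*Localized Sampling Methods.* NAPSAC [7] and Progressive NAPSAC [8] draw tuples from spatial neighborhoods, on the premise that inliers tend to be close to one another. Our method is also local. Its neighborhoods are learned from the sample, and their benefit is proved for every arrangement of the outliers.

*Exact Fitting Methods.* Guibas, Overmars, and Robert [9] report all lines with at least $\theta$ of $N$ planar points in time $O((N^2/\theta)\log N)$. Chen, Huang, Kanj, and Xia [10] improve this to $N+C^2$, up to logarithmic factors. Both enforce the threshold exactly, whereas we allow either a longer list or a constant-factor gap. Sudan's interpolation method [11] finds polynomial curves with an exponent independent of their degree, but uses on the order of $C^2$ points. For large structures, our exponents for curves are all below $2$.

*Partitioning Methods.* Counting collinear points in a common cell is a standard way to prove the Szemerédi–Trotter theorem [12]; see also [13]. We use the polynomial partitions of Guth and Katz [14], arranged in a tree and combined with infinitesimal perturbation as in Agarwal, Matoušek, and Sharir [15]. Our quick verification step is a form of Knuth's estimator for sums over trees [16]. The additional ingredient is to keep the tree independent of the points that form the hypotheses. A birthday effect then applies even when almost no cell receives $\varepsilon$ inliers.

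## 3 Proposed Method

The idea is as follows. After projecting to $\mathbb R^{k+1}$, divide the data into about $\lambda^{k+1}$ cells of equal mass, so that each model crosses only about $\lambda^k$ cells. In these cells the inlier ratio rises from $1/C$ to about $\lambda/C$. A tuple taken from one random cell is therefore correct with probability about $C^{-1}(\lambda/C)^{\varepsilon-1}$. Moreover, only one of the crossed cells needs to receive $\varepsilon$ sampled inliers.

### 3.1 Definitions and Notations

The population $X$ consists of $N$ points of $\mathbb R^n$. The minimum model size is $\theta$, and $C=N/\theta\ge2$. A *draw* is an independent uniform member of $X$.

A model is a parameter vector $M$ with a closed inlier region $R_M\subseteq\mathbb R^n$. The relation $x\in R_M$ is assumed to be semialgebraic in $(M,x)$. We fix an integer $1\le k\le n-1$ such that either $k=n-1$ or every region has dimension at most $k$. A deterministic *solver* maps an ordered $\varepsilon$-tuple, $\varepsilon\ge2$, to $O(1)$ models in constant time.

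A *structure* is a model with at least $\theta$ inliers in $X$. Structures may overlap. A tuple of inliers of $M$ is *good* if the solver returns $M$ on it.

**Definition 1.** A structure is *$s$-spread* if every sequence $x_1,\dots,x_j$ of its inliers, $0\le j<\varepsilon$, has a forbidden set $F(x_1,\dots,x_j)\supseteq\{x_1,\dots,x_j\}$ of at most $s$ inliers, such that every tuple of inliers satisfying $x_{j+1}\notin F(x_1,\dots,x_j)$ for all $j$ is good.

If every $\varepsilon$ distinct inliers are good, then $s=\varepsilon-1$. For an affine subspace, one can take $s$ to be the largest number of inliers in a proper affine subspace of it.

The method has one tuning parameter $\lambda$. We assume that

$$
1\le\lambda\le C,\qquad \theta\ge 2\varepsilon s\lambda^k. \tag{1}
$$

We work on a real RAM with uniform random numbers and random access to $X$. Semialgebraic operations of constant size take unit time, and all costs are expectations. The failure probability is $\delta$. The notation $O^*(Y)$ hides a factor $C^\eta$, for any $\eta>0$ fixed in advance, and a fixed power of $\log(2/\delta)$. Implied constants depend only on $\eta$, $n$, the model family, and the solver.

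### 3.2 Learning Cells from a Pilot Sample

Let $\pi:\mathbb R^n\to\mathbb R^{k+1}$ be the identity if $k=n-1$, and otherwise a matrix with independent uniform entries in $[0,1]$. The *image* of a draw $x$ is $\pi x+\iota z$. Here $z$ is uniform in $[-1,1]^{k+1}$ and is chosen anew for each draw. Let $\mu$ be the law of the image, given $\pi$, and put

$$
R_M^+=\pi R_M+\iota[-1,1]^{k+1}.
$$

The number $\iota>0$ is handled as an infinitesimal. Appendix A justifies this and shows that, for every model considered, a draw is an inlier of $M$ exactly when its image lies in $R_M^+$.

A *partition tree* has root $\mathbb R^{k+1}$, and the children of each internal node partition that node up to a null set. To *route* a draw is to record it at every node containing its image.

**Lemma 1.** *Fix $0<\zeta<1$. There is a constant $\lambda_0$ such that, for $\lambda\ge\lambda_0$ and*

$$
m=\lambda^{k+1-\zeta},\qquad J=\lfloor\lambda^k/4\rfloor,
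$$

*a partition tree of depth $L=O(\log m)$ can be built from $O(m\log^2m)$ draws in time $O(m\log^3m)$. Routing takes time $O(L)$, and the following hold.*

*(a) For every fixed $y$, the expected $\mu$-mass of the leaf containing $y$ is at most $1/(32m)$. The mass is taken to be zero if there is no such leaf.*

*(b) Every model $M$ has a family of disjoint nodes, called terminal, that cover $R_M^+$ up to a null set. Each is a leaf or is contained in $R_M^+$. They have distinct addresses in $\{1,\dots,J\}$. Given $M$ and an address, the corresponding node, if any, can be found in time $O(L)$.*

For $\lambda<\lambda_0$ we use the root alone, declare it terminal, and set $m=J=1$. The constant $\zeta$ is chosen small in terms of $\eta$.

### 3.3 Generating Hypotheses

Algorithm 1 produces two lists. The first is intended for structures scattered over many small cells, and the second for structures that fill some larger cells completely.

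---

**Algorithm 1.** Hypothesis Generation

**Input:** $C$, $\lambda$, $\delta$. Set

$$
r_0=\max\{m,\;C\lambda^{k(\varepsilon-1)/\varepsilon}\},\qquad
p=\frac{C^\varepsilon\lambda^{k(\varepsilon-1)}}{r_0^\varepsilon},\qquad
w=\lceil 2r_0/m\rceil+\varepsilon .
$$

Perform $\Theta(\log(C/\delta))$ rounds, each with fresh draws:

1. Build the tree.
2. Route a Poisson$(r_0)$ number of *main* draws, preserving their order.
3. **List I.** At every node, keep each $\varepsilon$-term subsequence of its first $w$ main draws, independently with probability $p$.
4. **List II.** Route $\lceil16C\rceil$ *probe* draws. At every node visited by a probe, keep the first $\varepsilon$ main draws, if there are that many.
5. Apply the solver to all tuples kept.

---

The number of draws does not depend on the data, so all of them can be made in one grab at the start.

**Theorem 1.** *Assume (1). For every population, Algorithm 1 uses $r$ draws and produces $h$ hypotheses, where*

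$$
r=O^*\!\left(\lambda^{k+1}+C\lambda^{k(\varepsilon-1)/\varepsilon}\right),\qquad
h=O^*\!\left(C^\varepsilon/\lambda^{\varepsilon-1}\right). \tag{2}
$$

*It runs in time $O^*(\lambda^{k+1}+C^\varepsilon/\lambda^{\varepsilon-1})$. With probability at least $1-\delta$, the hypotheses include every $s$-spread structure.*

*If any other set of inlier tuples is designated as good, then each fixed structure that is $s$-spread for this designation receives a good tuple with probability at least $1-\delta$.*

For $\lambda\le C^{\varepsilon/(k+\varepsilon)}$ the second term of $r$ dominates, which gives the trade-off

$$
r^\varepsilon h^k=O^*\!\left(C^{\varepsilon(k+1)}\right). \tag{3}
$$

At $\lambda=C^{\varepsilon/(k+\varepsilon)}$ the two terms of the running time are equal.

**Corollary 1.** *If $\theta\ge2\varepsilon sC^{k\varepsilon/(k+\varepsilon)}$, a list that contains all $s$-spread structures with probability at least $1-\delta$ can be computed in time $O^*(C^{\gamma_1})$, where*

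$$
\gamma_1=\frac{\varepsilon(k+1)}{k+\varepsilon}.
$$

### 3.4 Verifying Hypotheses

Testing a hypothesis on uniform draws takes about $C$ steps. For List I, we save a factor of about $\lambda$ by looking only in terminal nodes.

---

**Algorithm 2.** Generation with Verification

Set $\ell=A\log(C/\delta)$ for a large constant $A$. Add two steps to each round of Algorithm 1:

1. **List I.** Route $u=\lceil\ell(m+C)\rceil$ fresh draws. Set $w'=\lceil2u/m\rceil$, $\tau=u/(CJw')$, and $t=\lceil\ell/\tau\rceil$. For each model $M$, make $t$ independent trials. A trial picks a uniform address and a uniform index $i\le w'$. It succeeds if the address names a terminal node whose $i$th fresh draw exists and is an inlier of $M$. Accept $M$ if at least $2t\tau/3$ trials succeed.
2. **List II.** Take $\lceil\ell C\rceil$ fresh draws. For each model, count its inliers among them by range searching. Accept it if their fraction is at least $2/(3C)$.

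---

**Theorem 2.** *Assume (1). With probability at least $1-\delta$, Algorithm 2 accepts every $s$-spread structure and no model with fewer than $\theta/2$ inliers. Its running time is*

$$
O^*\!\left(\lambda^{k+1}+C^{\varepsilon+1}/\lambda^\varepsilon+C^{1+k/(k+1)}\right). \tag{4}
$$

*In particular, if $\theta\ge2\varepsilon sC^{k(\varepsilon+1)/(k+\varepsilon+1)}$, the time can be made $O^*(C^{\gamma_2})$, where*

$$
\gamma_2=\frac{(\varepsilon+1)(k+1)}{k+\varepsilon+1}.
$$

When the data have no accidental alignments, verification is unnecessary.

**Proposition 1.** *Suppose that every model returned on $\varepsilon$ distinct members of $X$ contains them and has either exactly $\varepsilon$ inliers or at least $\theta$. Assume (1) with $s+1$ in place of $s$. Within the costs of Theorem 1, one can output only structures, and with probability at least $1-\delta$ all the $s$-spread ones.*

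## 4 Analytical Evaluation

### 4.1 Tightness of the Trade-Off

We next ask whether cells of other shapes could do better. Let $H\subset\mathbb R^d$, $d\ge2$, be a hyperplane with a uniform unit normal and an independent uniform offset in $[-1/2,1/2]$. Each of $r\ge d$ independent points is, with probability $1/C$, uniform in the intersection of $H$ with the unit ball. Otherwise it is uniform in the ball.

A *cell sampler* fixes measurable subsets $K_i$ of the ball and probabilities $p_i$ in advance. It tests each $d$-subset of the sampled points in $K_i$ with probability $p_i$. Cells may overlap. Let $\omega$ be the mean number of cells containing a uniform point of the ball, and let $h$ be the expected number of tests.

**Theorem 3.** *If a cell sampler tests an all-inlier subset with probability at least $1/2$, then*

$$
\omega\,r^dh^{d-1}\ge c_d\,C^{d^2}, \tag{5}
$$

*where $c_d>0$ depends only on $d$. For $d=2$, the bound $r^2h\ge cC^4$ holds for every such successful rule that tests a pair $\{x,y\}$ with a prescribed probability $\varphi(x,y)$.*

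For hyperplanes $k=d-1$ and $\varepsilon=d$, so (5) matches (3) when the overlap is logarithmic. For any overlap, it shows that the work $r+\omega r+h$ is $\Omega(C^{\gamma_1})$. Thus Algorithm 1 does as well against arbitrary outliers as fixed cells can do against known, uniform outliers. Theorem 3 is not a lower bound for all algorithms.

### 4.2 Role of the Model Size

Some dependence on $\theta$ is unavoidable, as the grid of Elekes [17] shows. Take

$$
X=\{1,\dots,\theta\}\times\{1,\dots,2\theta j\},
$$

so that $C=2\theta j$. Each line $y=ax+b$ with integers $1\le a\le j$ and $1\le b\le\theta j$ has $\theta$ inliers. Every correct list, however it is computed, therefore has length at least

$$
\theta j^2=\frac{C^2}{4\theta}=\frac{N^2}{4\theta^3}. \tag{6}
$$

For lines, the saving of order $\theta$ permitted by (1) is thus the largest possible.

## 5 Application Examples

Table 1 lists the exponents of $C$ under the size conditions of Corollary 1 and Theorem 2.

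**TABLE 1.** Exponents for Exact Fitting

| Model | $k$ | RANSAC trials ($\varepsilon$) | List ($\gamma_1$) | Verified ($\gamma_2$) |
|---|---|---|---|---|
| Lines | 1 | 2 | 4/3 | 3/2 |
| Circles | 1 | 3 | 3/2 | 8/5 |
| Conics | 1 | 5 | 5/3 | 12/7 |
| Planes | 2 | 3 | 9/5 | 2 |
| Fundamental matrices | 3 | 7 | 14/5 | 32/11 |
| Affine $j$-flats | $j$ | $j+1$ | $(j+1)^2/(2j+1)$ | $(j+2)/2$ |

### 5.1 Detecting 2D Lines

For distinct points, every line is $1$-spread. If $\theta\ge4$, we may take $\lambda=\min\{\theta/4,C^{2/3}\}$. Theorem 1 then gives a list containing all lines with at least $\theta$ points in time

$$
O^*\!\left((N/\theta)^{4/3}+N^2/\theta^3\right).
$$

The second term dominates when $\theta\le N^{2/5}$, and it matches (6). If the whole population may be read, the same term also suffices for verification.

**Proposition 2.** *Given $N$ distinct points in the plane and $\theta\ge2$, one can compute a set of lines that, with probability at least $1-\delta$, contains every line with at least $\theta$ points and none with fewer than $\theta/4$. The time is $(N^{1+\eta}+N^2/\theta^3)\log^{O(1)}(N/\delta)$.*

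### 5.2 Detecting Planes in Noise

The last part of Theorem 1 allows noisy inliers. Let $X$ lie in the unit ball of $\mathbb R^d$, and let the inliers of a hyperplane be the points within distance $\sigma$ of it. Suppose that at most $s$ inliers lie within distance $\beta$ of any flat of dimension at most $d-2$. Forbid the inliers within $\beta$ of the affine hull of the earlier choices.

Let an allowed tuple $x_1,\dots,x_d$ span $H'$. For every inlier $x$,

$$
\beta^{d-1}\operatorname{dist}(x,H')\le|\det(x_2-x_1,\dots,x_d-x_1,x-x_1)|=O(\sigma),
$$

because the columns have length at most $2$ and normal components at most $2\sigma$. Under (1), one of $O^*(C^d/\lambda^{d-1})$ hypotheses therefore fits all these inliers to within $O(\sigma/\beta^{d-1})$, with probability at least $1-\delta$.

For example, if every disc of radius $\beta$ holds $O(\beta\theta)$ inliers of a line, a saving of order $\min\{1/\beta,C^{2/3}\}$ in time is available at accuracy $O(\sigma/\beta)$.

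### 5.3 Multibody Structure from Motion

A correspondence is a point of $\mathbb R^4$, and each epipolar constraint defines a hypersurface. Suppose that correspondences are exact and that the seven-point solver returns the true matrix on any seven distinct inliers of a motion. Then $s=6$. If $\theta\ge84C^{24/11}$, Theorem 2 finds and verifies all motions in time $O^*(C^{32/11})$, whatever the false matches are.

### 5.4 Subspace Clustering

Consider affine $j$-dimensional subspaces of a fixed $\mathbb R^n$, each with at most $s$ inliers in any proper affine subspace. Under the size condition of Theorem 2, they are recovered in time $O^*(C^{(j+2)/2})$. No independence or angular separation between the subspaces is needed.

## 6 Discussion and Conclusion

The smallest sample that represents every structure need not lead to the fastest search. Additional points reveal cells in which inliers are concentrated, and the resulting saving exceeds the cost of drawing them. This holds for every fixed semialgebraic model family and every arrangement of outliers, as long as the structures satisfy (1).

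The results are asymptotic. The constants arising from polynomial partitions are large, and we make no claim about practical speed. With noise, we have proved only that a good hypothesis is generated. It remains open whether verification under arbitrary outliers is possible with exponent $\gamma_1$, and whether any algorithm beats $C^{4/3}$ for lines.

## Appendix

### A. Tools and Reduction to Images

Write $d=k+1$. A *cell* of a nonzero polynomial $f$ on $\mathbb R^d$ is a connected component of $\{f\ne0\}$. We use the following results.

**(T1)** For every finite $Q\subset\mathbb R^d$ and $D\ge1$, some nonzero polynomial of degree at most $D$ has $O(|Q|/D^d)$ points of $Q$ in each cell [14].

**(T2)** A polynomial of degree at most $D$ has $O(D^d)$ cells. The zero set of a nonzero polynomial of bounded degree meets $O(D^{d-1})$ of them [18].

**(T3)** Semialgebraic families admit quantifier elimination, semialgebraic choice functions, and a uniform semialgebraic enumeration of connected components. They have finite VC dimension [19]. Hence empirical frequencies converge uniformly on such a family, at a rate independent of the distribution [20].

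**(T4)** Any $v$ weighted points in $\mathbb R^d$ can be preprocessed in expected time $O(v^{1+\eta})$ so that their weight in a semialgebraic set of bounded complexity can be found in time $v^{1-1/d}\log^{O(1)}v$ [15, Theorem 1.4].

Only finitely many models are relevant: the solver's outputs on $X^\varepsilon$ and the structure under consideration. We claim that, almost surely, $\operatorname{dist}(\pi x,\pi R_M)>0$ for each of them and each $x\in X\setminus R_M$.

For $\pi$ the identity, this holds because $R_M$ is closed. Otherwise, let $\Theta$ be the closure of the set of unit vectors pointing from $x$ to $R_M$. It is compact and semialgebraic, of dimension at most $k$. For each unit vector $v$, the condition $\pi v=0$ has codimension $k+1$. The matrices that annihilate some $v\in\Theta$ therefore form a null set. For any other $\pi$, compactness gives $c>0$ with

$$
|\pi(x'-x)|\ge c|x'-x|\ge c\operatorname{dist}(x,R_M)>0\qquad(x'\in R_M).
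$$

Fix such a $\pi$. For all sufficiently small $\iota$, a draw is an inlier exactly when its image lies in $R_M^+$. We prove all bounds for these real values of $\iota$, for which $\mu$ is absolutely continuous.

The algorithms need not know how small $\iota$ must be. Each decision involving it is a semialgebraic condition of constant size in $\iota$, $\pi$, at most one model, and a bounded number of draws with their perturbations. Its truth value is constant for small $\iota$, and this value is computable by quantifier elimination. The algorithms use these limiting values. For fixed random choices, the resulting run agrees with the run at every sufficiently small $\iota$. The probability and cost bounds pass to the limit by dominated convergence and Fatou's lemma.

### B. Proof of Lemma 1

*Splitting one node.* Let $D$ be a large constant. By (T3), there is a constant $q$ with the following property. For $q$ independent points from any distribution $\nu$, with probability at least $1-D^{-d}$, every cell of every polynomial of degree at most $D$ has empirical frequency within $D^{-d}$ of its $\nu$-mass.

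Choose a polynomial for these points as in (T1), by a fixed semialgebraic rule. If $\nu$ is absolutely continuous, its cells $\Omega$ satisfy

$$
\mathbb E\max_\Omega\nu(\Omega)\le\rho,\qquad \rho=cD^{-d}, \tag{7}
$$

where $c$ does not depend on $D$. There are at most $b=O(D^d)$ cells.

Call a cell *crossed* if it meets both $R_M^+$ and its complement. By quantifier elimination, $R_M^+$ is described by a bounded number of polynomials of bounded degree. Its boundary lies in the zero set of the product of those that are not identically zero. A crossed cell is connected, so it meets this boundary. By (T2), at most $B=O(D^k)$ cells are crossed, and we may take $B\ge2$.

*Building the tree.* Let $L$ be the least integer with $\rho^L\le1/(64m)$, and put $m_0=\lceil64Lqm\rceil$. For $j=0,\dots,L-1$, route a fresh batch of $m_0$ draws. A node at depth $j$ that receives fewer than $q$ of them becomes a leaf. Otherwise, choose a polynomial for the first $q$ images, and intersect its cells with the node to form the children. Nodes at depth $L$ are leaves. The stated costs follow.

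*Part (a).* Given that a node is split, its first $q$ images are independent with law $\mu$ conditioned on that node. Let $W_j$ be the mass of the depth-$j$ node containing $y$, or zero if there is none. By (7), $\mathbb EW_{j+1}\le\rho\,\mathbb EW_j$, so $\mathbb EW_L\le\rho^L$.

To bound the contribution of earlier leaves, note that for $0\le a\le1$,

$$
a\Pr\{\mathrm{Bin}(m_0,a)<q\}
=\sum_{i<q}\frac{i+1}{m_0+1}\Pr\{\mathrm{Bin}(m_0+1,a)=i+1\}\le\frac q{m_0}.
$$

The expected mass of the leaf is therefore at most $\rho^L+Lq/m_0\le1/(32m)$.

*Part (b).* Call a node *active* if all the cells defining its path are crossed. The root is active and is always split. Declare a child of an active node terminal if its defining cell is contained in $R_M^+$, or if it is an active leaf.

No terminal node is an ancestor of another, so they are disjoint. For a point of $R_M^+$ outside all the zero sets, each cell on its path is either crossed or contained in $R_M^+$. Its path therefore reaches a terminal node.

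A terminal node is specified by $j<L$ successive choices of a crossed child, followed by one choice of a child. Such a sequence can be followed in time $O(L)$, and there are at most $b\sum_{j<L}B^j\le bB^L$ sequences. Finally,

$$
bB^L\le bB\,(64m)^{\log B/\log(1/\rho)},
$$

and the last exponent is at most $k/(k+1)+o(1)$ as $D\to\infty$. For large $D$, the right side is $O(\lambda^{k-\zeta/4})$. This is at most $J$ once $\lambda\ge\lambda_0$. ∎

### C. Proof of Theorem 1

*Costs.* A draw visits at most $L+1$ nodes, and $w=O(r_0/m)$. The expected length of List I in one round is at most

$$
(L+1)\,p\,r_0w^{\varepsilon-1}
=O\!\left((L+1)\,C^\varepsilon(\lambda^k/m)^{\varepsilon-1}\right)
=O^*(C^\varepsilon/\lambda^{\varepsilon-1}).
$$

If $p=1$, this also bounds the enumeration time. If $p<1$, then $r_0=m$ and $w$ is constant, so enumeration takes time $O^*(m)$.

List II has length $O^*(C)$, and $C\le C^\varepsilon/\lambda^{\varepsilon-1}$. The number of draws is $O^*(r_0)$. Since $C\lambda^{k(\varepsilon-1)/\varepsilon}$ is a weighted geometric mean of $\lambda^{k+1}$ and $C^\varepsilon/\lambda^{\varepsilon-1}$, the time bound follows.

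*Good tuples within a node.* Fix an $s$-spread structure $M$. Put $a=\mu(R_M^+)\ge1/C$, and for a node $v$ put $a_v=\mu(v\cap R_M^+)$. Suppose that

$$
a_v\ge\frac1{C\lambda^k}. \tag{8}
$$

A draw conditioned to be an inlier with image in $v$ equals any given member of $X$ with probability at most

$$
\frac1{Na_v}\le\frac{\lambda^k}{\theta}\le\frac1{2\varepsilon s}.
$$

Hence $\varepsilon$ independent such draws avoid their successive forbidden sets, and so form a good tuple, with probability at least $1/2$. We also use

$$
\Pr\{\mathrm{Poisson}(x)\ge\varepsilon\}\ge\frac{\min\{1,x\}^\varepsilon}{e\,\varepsilon!}. \tag{9}
$$

*Two cases.* Call a node *small* if its mass is at most $1/m$, and *large* otherwise. By Lemma 1(a) and Markov's inequality, the expected inlier mass in large leaves is at most $a/32$. With probability at least $1/2$, this mass is at most $a/16$. In that event, Lemma 1(b) implies one of the following:

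- **Case I.** Small terminal nodes carry inlier mass at least $7a/8$.
- **Case II.** Large terminal nodes contained in $R_M^+$ carry mass at least $a/16$.

The one-node tree always satisfies Case I. We condition on the tree and treat the cases separately.

*Case I.* Terminal nodes that violate (8) carry inlier mass at most $J/(C\lambda^k)\le1/(4C)$. In the one-node tree there are no such nodes. The set $V$ of small terminal nodes satisfying (8) thus has $\sum_{v\in V}a_v\ge1/(2C)$.

Let $v\in V$. With probability at least $1/2$, it receives at most $2r_0/m$ main outliers. Independently, it receives a Poisson$(r_0a_v)$ number of main inliers. If the outlier bound holds and there are at least $\varepsilon$ inliers, the first $\varepsilon$ inliers occur among its first $w$ draws. By (9), the event that all this happens, and that these inliers form a good tuple which is kept, has probability at least

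$$
c_1\,p\min\{1,r_0a_v\}^\varepsilon,\qquad c_1=\frac1{4e\,\varepsilon!}. \tag{10}
$$

These events are independent, because the nodes are disjoint and the sample is Poisson.

If $r_0a_v>1$ for some $v\in V$, then $r_0>m$. Hence $p=1$, and (10) equals $c_1$ for that node. Otherwise, the sum of (10) over $V$ is at least

$$
c_1\,p\,r_0^\varepsilon\,(C\lambda^k)^{-(\varepsilon-1)}\cdot\frac1{2C}=\frac{c_1}2 .
$$

In both situations, List I contains a good tuple with probability at least $1-e^{-c_1/2}$.

*Case II.* With probability at least $1-1/e$, a probe lands in a large terminal node contained in $R_M^+$. Let $v$ be the node of the first such probe. All main draws in $v$ are inliers, and

$$
a_v>1/m\ge\lambda^{-(k+1)}\ge1/(C\lambda^k).
$$

Thus (8) holds and $r_0a_v>1$. By (9), this node contributes a good tuple to List II with probability at least $1/(2e\,\varepsilon!)$.

*Repetition.* We have shown that each round succeeds for $M$ with probability at least a constant $c_0>0$. Only Definition 1 was used, so repetition proves the last assertion of the theorem.

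With the original meaning of good, each $s$-spread structure is returned in a round with probability at least $c_0$. The expected number of models returned in a round is $C^{O(1)}$. Consequently there are only $C^{O(1)}$ such structures. A union bound shows that $\Theta(\log(C/\delta))$ rounds return them all with probability at least $1-\delta$. ∎

### D. Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Condition on the tree and the two lists of a round. By Chernoff bounds, the test for List II accepts a given structure, and rejects a given model with fewer than $\theta/2$ inliers, except with probability $e^{-\Omega(\ell)}$.

For a model $M$ from List I, let $Z$ be the total number of its inliers among the first $w'$ fresh draws of its terminal nodes. Given these draws, each trial succeeds with probability $Z/(Jw')=\tau CZ/u$. Note that $u/C$, $u/m$, and $t\tau$ are all at least $\ell$.

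If $M$ has fewer than $\theta/2$ inliers, then $Z\le0.6u/C$ except with probability $e^{-\Omega(\ell)}$. The expected number of successes is then at most $0.6t\tau$, so $M$ is accepted with probability $e^{-\Omega(\ell)}$.

Now let $M$ be a structure in Case I. Except with probability $(J+1)e^{-\Omega(\ell)}$, each small terminal node receives at most $w'$ fresh draws, and together they receive at least $0.8u/C$ inliers. Then $Z\ge0.8u/C$, and $M$ is rejected with probability $e^{-\Omega(\ell)}$.

Appendix C finds a structure in List I in Case I, and in List II in Case II. For large $A$, each round therefore accepts a given $s$-spread structure with probability at least $c_0/2$. Repetition gives completeness as before. The expected number of tests is $C^{O(1)}\log(2/\delta)$, so a union bound excludes all false acceptances with probability at least $1-\delta/2$.

Each model from List I needs $t=O(\ell CJ/m+1)=O^*(C/\lambda)$ trials, each taking time $O(L+1)$. For List II, apply (T4) to the projected fresh draws and the ranges $\pi R_M$. The counts are correct by Appendix A, and each takes time $O^*(C^{k/(k+1)})$. This proves (4).

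For $\lambda=C^{(\varepsilon+1)/(k+\varepsilon+1)}$, the first two terms of (4) equal $C^{\gamma_2}$. The third is no larger, since

$$
\gamma_2\ge\frac{3(k+1)}{k+3}\ge\frac{2k+1}{k+1}. \qquad ∎
$$

*Proof of Proposition 1.* Run Algorithm 1 twice and sort the resulting models. Keep those returned on two different $\varepsilon$-element subsets. Each has more than $\varepsilon$ inliers and is therefore a structure.

Fix an $s$-spread structure. The first run supplies a good tuple of distinct members, since the forbidden sets contain the earlier choices. Condition on this tuple, and add one of its members to every forbidden set. By the last assertion of Theorem 1, with $s+1$ in place of $s$, the second run supplies a good tuple of distinct members that avoids this member. Take failure probability $\delta/C^{O(1)}$ in each run and a union bound over the structures. ∎

### E. Proof of Theorem 3

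Implied constants here depend only on $d$. Let $\kappa_i$ be the fraction of the ball occupied by $K_i$, and let $\nu_H$ be the inlier distribution. The sections of the ball by $H$ have volume bounded below, so Fubini's theorem gives $\mathbb E\,\nu_H(K_i)=O(\kappa_i)$.

The Radon transform is bounded from $L^{(d+1)/d}(\mathbb R^d)$ to $L^{d+1}(S^{d-1}\times\mathbb R)$ [21]. Applied to the indicator of $K_i$, this gives $\mathbb E\,\nu_H(K_i)^{d+1}=O(\kappa_i^d)$. By Hölder's inequality,

$$
\mathbb E\,\nu_H(K_i)^d=O\!\left(\kappa_i^{1/d}(\kappa_i^d)^{(d-1)/d}\right).
$$

Counting only subsets of outliers gives $h\ge\binom rd2^{-d}\sum_ip_i\kappa_i^d$. Also, $\sum_ip_i\kappa_i\le\omega$. A second application of Hölder's inequality yields

$$
\frac12\le\binom rdC^{-d}\sum_ip_i\,\mathbb E\,\nu_H(K_i)^d
=O\!\left(C^{-d}\,r\,\omega^{1/d}h^{(d-1)/d}\right),
$$

which is (5).

For $d=2$, let $\Phi$ be the integral of $\varphi$ over pairs in the disc, so that $h=\Omega(r^2\Phi)$. By the Blaschke–Petkantschin formula [22], a pair of inliers, averaged over $H$, has density $O(1/|x-y|)$. Splitting at $|x-y|=\sqrt\Phi$ gives

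$$
\iint\frac{\varphi(x,y)}{|x-y|}\,dx\,dy=O(\sqrt\Phi).
$$

The success probability is thus $O(r^2C^{-2}\sqrt\Phi)=O(r\sqrt h/C^2)$. ∎

### F. Proof of Proposition 2

We use Matoušek's partition theorem [23]. For $2\le g<N$, the points can be divided in time $O(N^{1+\eta})$ into classes of sizes between $g$ and $2g$. Each class lies in a relatively open simplex, and every line meets without containing only $O(\sqrt{N/g})$ of these simplices.

Take $g=\max\{2,\lceil AN/\theta^2\rceil\}$, with the constant $A$ large enough that this number is at most $\theta/8$. If $g\ge N$, then $\theta$ is bounded and [9] suffices. Otherwise, every line has at most $\theta/8$ points that are its only point in their class.

Put $\ell=A'\log(N/\delta)$ for a large constant $A'$. For each $j\ge1$ with $2^j\le2g$, select each class independently with probability $p_j=\min\{1,\ell2^j/\theta\}$. In a selected class, report all lines with at least $2^j$ points. By [9], this takes time $O(g^22^{-j}\log N)$. The expected cost for each $j$ is

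$$
O\!\left(\frac Ng\cdot\frac{\ell2^j}{\theta}\cdot\frac{g^2\log N}{2^j}\right)
=O\!\left(\left(\frac N\theta+\frac{N^2}{\theta^3}\right)\ell\log N\right).
$$

Give each report the weight $b_j/p_j$, where $b_1=2$ and $b_j=2^{j-1}$ for $j\ge2$. Sort the reports, and output the lines whose total weight is at least $\theta/3$.

A class with $a\ge2$ points of a line contributes expected weight $2^{\lfloor\log_2a\rfloor}\in(a/2,a]$. A line with at least $\theta$ points therefore has expected weight at least $7\theta/16$. A line with fewer than $\theta/4$ points has expected weight below $\theta/4$.

For a fixed line the contributions are independent, and each nondeterministic one is at most $\theta/\ell$. By Chernoff bounds, the line is misclassified with probability $e^{-\Omega(\ell)}$. A union bound over the at most $N^2$ spanned lines completes the proof. ∎

## References

[1] M. Jaberi, M. Pensky, and H. Foroosh, "Sparse one-grab sampling with probabilistic guarantees," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2019, doi: 10.1109/TPAMI.2018.2871850.

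[2] M. A. Fischler and R. C. Bolles, "Random sample consensus: A paradigm for model fitting with applications to image analysis and automated cartography," *Commun. ACM*, vol. 24, 1981.

[3] E. Arias-Castro and J. Wang, "RANSAC algorithms for subspace recovery and subspace clustering," arXiv:1711.11220, 2017.

[4] T. Maunu and G. Lerman, "Robust subspace recovery with adversarial outliers," arXiv:1904.03275, 2019.

[5] L. Xu, E. Oja, and P. Kultanen, "A new curve detection method: Randomized Hough transform (RHT)," *Pattern Recognit. Lett.*, vol. 11, 1990.

[6] S. Korman and R. Litman, "Latent RANSAC," arXiv:1802.07045, 2018.

[7] D. R. Myatt, P. H. S. Torr, S. J. Nasuto, J. M. Bishop, and R. Craddock, "NAPSAC: High noise, high dimensional robust estimation—it's in the bag," in *Proc. Brit. Mach. Vis. Conf.*, 2002.

[8] D. Barath, M. Ivashechkin, and J. Matas, "Progressive NAPSAC: Sampling from gradually growing neighborhoods," arXiv:1906.02295, 2019.

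[9] L. J. Guibas, M. H. Overmars, and J.-M. Robert, "The exact fitting problem in higher dimensions," *Comput. Geom.*, vol. 6, 1996.

[10] J. Chen, Q. Huang, I. Kanj, and G. Xia, "Near-optimal algorithms for point-line covering problems," arXiv:2012.02363, 2020.

[11] M. Sudan, "Decoding of Reed Solomon codes beyond the error-correction bound," *J. Complexity*, vol. 13, 1997.

[12] E. Szemerédi and W. T. Trotter, "Extremal problems in discrete geometry," *Combinatorica*, vol. 3, 1983.

[13] J. Solymosi, "Dense arrangements are locally very dense. I," *SIAM J. Discrete Math.*, vol. 20, 2006.

[14] L. Guth and N. H. Katz, "On the Erdős distinct distances problem in the plane," *Ann. Math.*, vol. 181, 2015.

[15] P. K. Agarwal, J. Matoušek, and M. Sharir, "On range searching with semialgebraic sets. II," *SIAM J. Comput.*, vol. 42, 2013.

[16] D. E. Knuth, "Estimating the efficiency of backtrack programs," *Math. Comp.*, vol. 29, 1975.

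[17] G. Elekes, "Sums versus products in number theory, algebra and Erdős geometry," in *Paul Erdős and His Mathematics II*, 2002.

[18] S. Barone and S. Basu, "Refined bounds on the number of connected components of sign conditions on a variety," *Discrete Comput. Geom.*, vol. 47, 2012.

[19] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[20] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, 1971.

[21] D. M. Oberlin and E. M. Stein, "Mapping properties of the Radon transform," *Indiana Univ. Math. J.*, vol. 31, 1982.

[22] L. A. Santaló, *Integral Geometry and Geometric Probability*. Addison-Wesley, 1976.

[23] J. Matoušek, "Efficient partition trees," *Discrete Comput. Geom.*, vol. 8, 1992.
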